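# A Short Proof of the Consistency of the Group Fused Lasso in Regressions with Multiple Structural Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qian and Su proved that, on the event that the group fused Lasso finds the correct number of breaks in a linear regression, it estimates the break dates and the coefficients consistently. We give a short proof of this theorem. It compares the penalized criterion at two points and applies Chebyshev's inequality on two nonrandom windows per break. The assumptions concern mixing, moments, the design, the spacing and size of the breaks, and the tuning parameter, and all are implied by theirs. One term drops out of the coefficient rate. The same argument shows that, with probability tending to one, every true break has an estimated break nearby and the number of breaks is not underestimated. Examples show that the assumptions do not guarantee exact selection of that number.

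**JEL Classification:** C13, C22

**Key Words:** Change point; Group fused Lasso; Strong mixing; Structural change

## 1 Introduction

Regressions with several breaks at unknown dates are commonly estimated by least squares over partitions of the sample, following Bai and Perron (1998). The fused Lasso of Tibshirani et al. (2005) offers a convex alternative. Harchaoui and Lévy-Leduc (2010) study its break dates for shifts in a mean, and Chan et al. (2014) treat autoregressions. Qian and Su (2014, QS hereafter) analyze the group fused Lasso (GFL) in regressions with strongly mixing data, shrinking breaks and a growing number of regimes. Their main result, Theorem 3.1, gives rates for the dates and the coefficients when the estimated number of breaks is correct. Their Theorems 3.2 and 3.3 deal with too many and too few breaks.

The proofs of these three theorems occupy four appendices. They apply the optimality conditions between estimated and true dates, which creates two difficulties. First, the possible orderings of the two sets of dates must be treated separately. Second, the intervals are random, so sample moments must be controlled on all long intervals at once. This takes truncation and two Bernstein-type inequalities for mixing processes. The scheme remains in use; see Lin and Poignard (2026).

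In this paper we remove both difficulties by fixing the intervals in advance. Place a short window on each side of a true break. If the fitted path is constant on a window, overwriting it there with the true coefficient cannot lower the criterion, and this forces the fitted value to be near the true one. A single value cannot be near the coefficients on both sides of the break, so the path must jump. With $m^0$ breaks there are only $2m^0$ windows, and Chebyshev's inequality controls all of them. A third window, in the middle of a regime, gives the coefficient rate.

We obtain all three theorems under Assumptions A1–A3 below, which are weaker than those of QS. The proof is contained in Appendices A–C. Apart from elementary inequalities, it uses only Davydov's covariance bound. The proviso that the number of breaks is correct is read as a restriction to that event, as in QS's own proof. Section 3.2 shows that this reading is needed, and that QS's separate claim on tuning parameter selection fails as stated. We do not treat their limiting distributions.

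Several ingredients have precedents. The closest argument is that of Safikhani and Shojaie (2017) for vector autoregressions. They perturb the estimator beside an undetected break and conclude that one fitted value approaches both adjacent parameters. Their intervals depend on the estimated dates and call for uniform deviation bounds. A comparison with both adjacent regimes also appears inside the case analysis of QS. Lin et al. (2016, Theorem 8) locate the breaks in a mean from the error that a missed break would cause, taking a global error rate as input. Zhang (2019) uses block perturbations to obtain pointwise bounds in the Gaussian mean model, with a noise bound on every interval. What we add is the reduction to nonrandom windows, which dispenses with uniform deviation bounds, global error rates and the case analysis.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

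NOTATION. $\|\cdot\|$ is the Frobenius norm, $\mu_{\min}(\cdot)$ the smallest eigenvalue, and $\mathbf 1\{\cdot\}$ the indicator function. A *window* is a nonempty set $W=[a,b]$ of consecutive integers in $\{1,\dots,T\}$, and $|W|$ is its cardinality. Limits are taken as $T\to\infty$. All statements attributed to QS refer to their 2014 working paper.

## 2 Penalized Estimation with Multiple Breaks

### 2.1 The model

The data satisfy

$$
y_t=x_t'\beta_t^0+u_t,\qquad \beta_t^0=\alpha_j^0\ \text{ for } t\in[T_{j-1}^0,T_j^0-1],\quad j=1,\dots,m^0+1, \tag{2.1}
$$

where $x_t\in\mathbb R^p$ with $p$ fixed, and $1=T_0^0<T_1^0<\dots<T_{m^0+1}^0=T+1$. The number of breaks, their dates and the coefficients are nonrandom and may vary with $T$. Write

$$
I_j^0=T_j^0-T_{j-1}^0,\qquad I_{\min}=\min_j I_j^0,\qquad J_{\min}=\min_{1\le j\le m^0}\|\alpha_{j+1}^0-\alpha_j^0\|>0,
$$

with $J_{\min}=\infty$ if $m^0=0$. For a window $W$, put

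$$
Q_W=\frac1{|W|}\sum_{t\in W}x_tx_t',\qquad g_W=\frac1{|W|}\sum_{t\in W}x_tu_t .
$$

### 2.2 The estimator

The GFL estimator $\{\hat\beta_t\}$ is any measurable minimizer of

$$
V(\{\beta_t\})=\frac1T\sum_{t=1}^T(y_t-x_t'\beta_t)^2+\lambda\sum_{t=2}^T\|\beta_t-\beta_{t-1}\|,\qquad\lambda>0. \tag{2.2}
$$

The estimated breaks $\hat T_1<\dots<\hat T_{\hat m}$ are the dates $t$ at which $\hat\beta_t\ne\hat\beta_{t-1}$. Set $\hat T_0=1$ and $\hat T_{\hat m+1}=T+1$, and let $\hat\alpha_j$ be the value of $\hat\beta_t$ on $[\hat T_{j-1},\hat T_j-1]$.

## 3 Asymptotic Properties

### 3.1 Consistency of the GFL

We use three assumptions. The bounds in the first two are uniform in $T$.

**Assumption A1.** $E(x_tu_t)=0$ for all $t$, and $\{(x_t,u_t)\}$ is strongly mixing with coefficients $\alpha(\cdot)$. For some $s>2$,

$$
\sup_tE\left(\|x_t\|^{2s}+\|x_tu_t\|^s\right)<\infty\quad\text{and}\quad\sum_{\tau\ge1}\alpha(\tau)^{1-2/s}<\infty .
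$$

**Assumption A2.** There are a constant $c>0$ and a positive sequence $\delta_T\to0$ such that $\mu_{\min}(EQ_W)\ge c$ whenever $|W|\ge T\delta_T$.

**Assumption A3.** (i) $T\delta_T\to\infty$ and $I_{\min}/(T\delta_T)\to\infty$.

(ii) $m^0(1+J_{\min}^{-2})/(T\delta_T)\to0$.

(iii) The tuning parameter, which may depend on the data, satisfies $\lambda\le\bar\lambda$ for a nonrandom sequence $\bar\lambda$ with $\bar\lambda/(J_{\min}\delta_T)\to0$.

These follow from the hypotheses of QS's Theorem 3.1. For A1, QS assume $E(x_tu_t)=0$, geometric mixing and one of two moment conditions. The first bounds the $4q$-th moments of $x_t$ and $u_t$ for some $q>1$, and then $s=2q$ works by the Cauchy–Schwarz inequality. The second bounds exponential moments of positive powers of $\|x_t\|$ and $\|x_tu_t\|$, and then any $s>2$ works. Assumptions A2 and A3(i) are contained in their A2 and A3(i). Their $\lambda$ is nonrandom and satisfies A3(iii) with $\bar\lambda=\lambda$. Finally, they require $m^0=O(\log T)$, bounded break sizes, and $T\delta_TJ_{\min}^2/(\log T)^{c_\delta}\to\infty$ with $c_\delta\in\{1,6\}$. The ratio in A3(ii) is therefore $O\big(\log T/(T\delta_TJ_{\min}^2)\big)=o(1)$.

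The main theorem concerns the event $\{\hat m=m^0\}$.

**Theorem 3.1** *Under Assumptions A1–A3,*

*(i)* $P\left(\hat m=m^0,\ \max_{1\le j\le m^0}|\hat T_j-T_j^0|>T\delta_T\right)\to0$;

*(ii)* $\mathbf 1\{\hat m=m^0\}\,(\hat\alpha_j-\alpha_j^0)=O_P\left((I_j^0)^{-1/2}+\bar\lambda T/I_j^0\right)$ *for each* $j=1,\dots,m^0+1$, *where $j$ may depend on $T$.*

The rate in QS has the additional term $\delta_TT/I_j^0$, so (ii) implies their bound. The term disappears because our window for $\hat\alpha_j$ contains no observation from a neighboring regime. Both conclusions also hold conditionally on $\hat m=m^0$ whenever $\liminf P(\hat m=m^0)>0$, by dividing by that probability.

The next two theorems place no restriction on $\hat m$.

**Theorem 3.2** *Under Assumptions A1–A3, with probability tending to one, every true break $T_j^0$, $1\le j\le m^0$, is within $T\delta_T$ of an estimated break.*

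**Theorem 3.3** *Under Assumptions A1–A3, $P(\hat m<m^0)\to0$.*

QS prove Theorem 3.2 for $m^0\le\hat m\le m_{\max}=O(\log T)$, and Theorem 3.3 under a further rate condition, their A3(iv). Neither restriction is needed.

### 3.2 The event that the number of breaks is correct

This subsection explains the form of Theorem 3.1 and plays no part in its proof. Let $T$ be a multiple of 4, and take

$$
x_t=1,\quad m^0=1,\quad T_1^0=T/2+1,\quad \alpha_1^0=0,\quad\alpha_2^0=2,\quad\delta_T=T^{-1/2}. \tag{3.1}
$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent and uniform on $\{-1,1\}$.

**Proposition 3.4** *In the design (3.1):*

*(i) if $u_t=\varepsilon_t$ and $\lambda=T^{-2}$, then $P(|\hat T_1-T_1^0|\le T\delta_T\mid\hat m=1)\to0$;*

*(ii) if $u_t=\varepsilon_t$ and $\lambda$ satisfies A3(iii), then $\limsup P(\hat m=1)\le1/4$;*

*(iii) if $u_{2k-1}=-u_{2k}=\varepsilon_k$, then $P(\hat m=1)\le1/4$ for every rule for choosing $\lambda$.*

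Both error processes are bounded and at most 1-dependent. Both designs satisfy QS's Assumptions A1–A4 for $\lambda=o(T^{-1/2})$, with weight $\rho_T=T^{-1/4}$ in their information criterion.

Part (i) shows that Theorem 3.1 cannot be stated for conditional probabilities without a further proviso. Parts (ii) and (iii) bear on QS's Theorem 3.4, which asserts that choosing $\lambda$ by an information criterion yields $P(\hat m=m^0)\to1$. Its proof presupposes that some admissible $\lambda$ gives $\hat m=m^0$. The proposition shows that there need be none, so that assertion requires an additional hypothesis. Zhang (2019) raised a related doubt, and Rojas and Wahlberg (2014) found another obstruction to recovery, for staircase signals.

## 4 Conclusion

The consistency of the GFL under Assumptions A1–A3 rests on second moments over three nonrandom windows per regime. The one feature of the penalty that the proof uses is that moving a constant stretch of the path by $v$ costs at most $2\lambda\|v\|$. The argument shows that no break is missed. Excluding spurious breaks requires stronger assumptions or a further step.

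# APPENDIX

## A Two Lemmas

**Lemma A.1** *If the window $W$ lies in regime $j$ and $\hat\beta_t=b$ for all $t\in W$, then*

$$
\mu_{\min}(Q_W)\,\|b-\alpha_j^0\|\le2\|g_W\|+2T\lambda/|W| .
$$

**Proof.** Let $v=\alpha_j^0-b$, and replace $\hat\beta_t$ by $\alpha_j^0$ for $t\in W$. The residuals on $W$ change from $u_t+x_t'v$ to $u_t$. In the penalty, only the differences at the two ends of $W$ can change, and each norm grows by at most $\|v\|$. Since $\{\hat\beta_t\}$ minimizes (2.2),

$$
0\le-\frac{|W|}{T}\left(v'Q_Wv+2v'g_W\right)+2\lambda\|v\| .
$$

Hence $\mu_{\min}(Q_W)\|v\|^2\le\left(2\|g_W\|+2T\lambda/|W|\right)\|v\|$. ∎

**Lemma A.2** *Let A1 and A2 hold, and let $\lambda\le\bar\lambda$. Take a nonrandom window $W$ in regime $j$ with $|W|\ge T\delta_T$, and a number $r\ge8T\bar\lambda/(c|W|)$. Outside an event of probability at most $C(1+r^{-2})/|W|$,*

$$
\hat\beta_t=b\ \text{ for all }t\in W\quad\Longrightarrow\quad\|b-\alpha_j^0\|<r. \tag{A.1}
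$$

*The constant $C$ does not depend on $T$, $W$ or $r$.*

**Proof.** Let $\zeta_t$ be a given entry of $x_tu_t$ or of $x_tx_t'-E(x_tx_t')$. By A1, $E\zeta_t=0$ and $(E|\zeta_t|^s)^{1/s}\le M$ for a constant $M$. Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that

$$
|\mathrm{Cov}(X,Y)|\le8\,a^{1-2/s}(E|X|^s)^{1/s}(E|Y|^s)^{1/s},
$$

where $a$ is the strong mixing coefficient between $\sigma(X)$ and $\sigma(Y)$. Thus $E\left(\sum_{t\in W}\zeta_t\right)^2\le|W|M^2\left(1+16\sum_{\tau\ge1}\alpha(\tau)^{1-2/s}\right)$. Summing over the $p^2+p$ entries gives, for a constant $K$,

$$
E\|Q_W-EQ_W\|^2+E\|g_W\|^2\le K/|W| .
$$

By Chebyshev's inequality, the bounds

$$
\|Q_W-EQ_W\|<c/2,\qquad\|g_W\|<cr/8
$$

both hold outside an event of probability at most $64K(1+r^{-2})/(c^2|W|)$. When they hold, A2 gives $\mu_{\min}(Q_W)\ge c/2$, and Lemma A.1 yields

$$
\|b-\alpha_j^0\|\le\frac4c\left(\|g_W\|+\frac{T\bar\lambda}{|W|}\right)<\frac r2+\frac r2=r.\qquad∎
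$$

## B Proof of Theorem 3.1

Let $h=\lceil T\delta_T\rceil$. By A3 we may take $T$ so large that $I_{\min}\ge4h$ and $\bar\lambda\le c\,\delta_TJ_{\min}/16$.

**(i)** For $j=1,\dots,m^0$, consider the windows

$$
L_j=[T_j^0-h,\ T_j^0-1],\qquad R_j=[T_j^0,\ T_j^0+h-1],
$$

which lie in regimes $j$ and $j+1$ respectively. Lemma A.2 applies to each with $r=J_{\min}/2$, because $8T\bar\lambda/(ch)\le J_{\min}/2$. Hence (A.1) holds for all $2m^0$ windows on an event $G$ with

$$
P(G^c)\le\pi_T\equiv 2Cm^0(1+4J_{\min}^{-2})/h,
$$

and $\pi_T\to0$ by A3(ii).

On $G$, the fitted path cannot equal a constant $b$ on $L_j\cup R_j$, for then

$$
J_{\min}\le\|b-\alpha_j^0\|+\|b-\alpha_{j+1}^0\|<J_{\min}.
$$

Therefore, on $G$,

$$
\text{each window } N_j=[T_j^0-h+1,\ T_j^0+h-1],\ 1\le j\le m^0,\ \text{contains an estimated break.} \tag{B.1}
$$

The $N_j$ are disjoint and ordered from left to right. If $\hat m=m^0$, each contains exactly one estimated break, and the one in $N_j$ is $\hat T_j$. So $|\hat T_j-T_j^0|\le h-1<T\delta_T$ for all $j$ on $G\cap\{\hat m=m^0\}$.

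**(ii)** The window $M_j=[T_{j-1}^0+h,\ T_j^0-h-1]$ lies in regime $j$, and $|M_j|=I_j^0-2h\ge I_j^0/2\ge h$. On $G\cap\{\hat m=m^0\}$, the proof of (i) shows that $M_j\subset[\hat T_{j-1},\hat T_j-1]$, so $\hat\beta_t=\hat\alpha_j$ throughout $M_j$. For $z>0$, apply Lemma A.2 to $M_j$ with

$$
r=z\,(I_j^0)^{-1/2}+16T\bar\lambda/(cI_j^0).
$$

Since $r^{-2}\le I_j^0/z^2$, we obtain

$$
P\left(\hat m=m^0,\ \|\hat\alpha_j-\alpha_j^0\|\ge r\right)\le\pi_T+\frac{2C}{I_{\min}}+\frac{2C}{z^2}.
$$

Let $T\to\infty$ and then $z\to\infty$. ∎

## C Proof of Theorems 3.2 and 3.3

Statement (B.1) was proved with no condition on $\hat m$, and $P(G)\to1$. Every point of $N_j$ is within $T\delta_T$ of $T_j^0$, which gives Theorem 3.2. The $m^0$ windows $N_j$ are disjoint, so $\hat m\ge m^0$ on $G$, which gives Theorem 3.3. ∎

## D Proof of Proposition 3.4

Here $y_t\in\{-1,1\}$ for $t<T_1^0$ and $y_t\in\{1,3\}$ for $t\ge T_1^0$. The criterion is strictly convex, so its minimizer is unique.

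**(i)** Replacing a single $\hat\beta_t$ by $y_t$ cannot lower $V$, which gives $|y_t-\hat\beta_t|\le2T\lambda\le1/2$. Hence every jump of $\{y_t\}$ is an estimated break. Conversely, suppose $y_t$ is constant on a window. Replace the fitted path there by whichever of its values on that window is closest to the constant. Neither term of $V$ increases, so by uniqueness the fitted path was already constant. The estimated breaks are thus exactly the jumps of $\{y_t\}$.

All $2^T$ data paths are equally likely. Among those with exactly one jump, three jump at $T_1^0$, and one jumps at each other date in $[2,T]$. The conditional probability is therefore at most $(2T^{1/2}+3)/(T+1)\to0$.

**(ii)** Let $F=\{\hat m=1,\ \hat\alpha_1<1<\hat\alpha_2\}$. On $F$, raising the fitted value at date $\hat T_1-1$ slightly does not increase the penalty, so optimality forces $y_{\hat T_1-1}\le\hat\alpha_1<1$. In the same way, $y_{\hat T_1}\ge\hat\alpha_2>1$. These inequalities require $\hat T_1=T_1^0$, $u_{T/2}=-1$ and $u_{T/2+1}=1$. The two errors are independent under either error process, so $P(F)\le1/4$. By Theorem 3.1(ii), $P(\{\hat m=1\}\setminus F)\to0$.

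**(iii)** Now the sample mean of $y_t$ is exactly 1. A common shift of the fitted path leaves the penalty unchanged, so the fitted path also has mean 1. If $\hat m=1$, then 1 lies strictly between $\hat\alpha_1$ and $\hat\alpha_2$.

Every initial segment of $\{y_t\}$ has mean at most 1, because $y_t\le1$ before the break, $y_t\ge1$ from the break on, and the overall mean is 1. If $\hat\alpha_1>1>\hat\alpha_2$, lowering $\hat\alpha_1$ slightly would therefore reduce both terms of $V$. Hence $\{\hat m=1\}=F$, and $P(F)\le1/4$ as in (ii). ∎
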